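\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\ON}{\mathcal O_\omega^N}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title[The shape turnpike problem]{The shape turnpike problem for 2D heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal design problem of Tr\'elat, Zhang and Zuazua for the 2D Dirichlet heat equation when the domain is allowed to move in \v{S}ver\'ak's class. The design region and the observation region $\omega$ are smooth and simply connected, with $\omega$ compactly inside. For nonnegative data and unrestricted speed, we prove a global exponential turnpike property for the relaxed optimal states. The turnpike is produced by an absorbing membrane on $\partial\omega$. For $H^2$ targets it comes from a shape only in two explicit degenerate cases, and for an open dense set of $H^1$ targets a smooth periodic motion outperforms every admissible fixed shape. If moreover the source vanishes outside $\omega$, arbitrarily slow periodic motions outperform any stationary optimal shape containing $\bar\omega$, unless it acts as the whole design region or realizes the best nonnegative fit of the target. Finally, for some sign-changing sources, periodic motions outperform all relaxed stationary designs.
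\end{abstract}

\maketitle

\section{Introduction and main results}

We consider the long-time behavior of optimal shapes for the heat equation in the plane, when the shape may change with time. For shapes that stay fixed, Tr\'elat, Zhang and Zuazua \cite{TZZ} proved that the parabolic optimal designs accumulate at elliptic ones as the horizon grows. In \cite[Section 4]{TZZ} they asked whether moving optimal designs stabilize as well. This is the \emph{shape turnpike} problem.

Throughout the paper, $\D$ and $\omega$ are bounded simply connected domains of $\mathbb R^2$ of class $C^\infty$, with $\bar\omega\subset\D$. We set $\Gamma=\partial\omega$ and $\RR=\D\setminus\bar\omega$. For $N\geq1$, \v{S}ver\'ak's class $\ON$ consists of the open sets $\Omega$ such that $\omega\subset\Omega\subset\D$ and $\Omega^c=\bar\D\setminus\Omega$ has at most $N$ connected components. It is equipped with the Hausdorff distance $d_{H^c}$ between complements. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the scalar product and norm of $H^1(\omega)$, $\|\cdot\|$ for the norm of $L^2(\D)$, and $G$ for the Green function of $\D$. The data are a source $f\in L^2(\D)$, an initial state $y_0\in L^2(\D)$ and a target $z\in H^1(\omega)$.

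\smallskip
\noindent\textbf{Elliptic optimal design problem.}
For an open set $\Omega\subset\D$, let $p_\Omega\in H^1_0(\Omega)$ be the solution of $-\Delta p=f$, extended by zero. The stationary problem is
$$
(P^s):\qquad J^s=\min_{\Omega\in\ON}J^s(\Omega),\qquad J^s(\Omega)=\|p_\Omega-z\|_\omega^2 .
$$
By \v{S}ver\'ak's theorem \cite{S}, $\ON$ is compact and $\Omega\mapsto p_\Omega$ is continuous from $\ON$ to $H^1_0(\D)$, so the minimum is attained.

\smallskip
\noindent\textbf{Parabolic problem with moving shapes.}
A \emph{motion} is a continuous map $t\mapsto\Omega(t)\in\ON$. It has \emph{speed at most $V$} if it is $V$-Lipschitz for $d_{H^c}$. It is \emph{smooth} if $\Omega(t)=\Theta_t(\D)$ for a smooth family of embeddings $\Theta_t:\bar\D\to\bar\D$. Smooth motions take values in $\mathcal O^1_\omega$, and have finite speed on compact time intervals. The \emph{state} of a motion is the solution of
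\begin{equation}\label{heat}
\partial_ty-\Delta y=f\ \text{ in }\Omega(t),\qquad y=0\ \text{ outside }\Omega(t),\qquad y(0)=y_0,
\end{equation}
in the sense of Section \ref{ssmove}. The problem is
$$
(P^T):\qquad J^T=\inf_{\Omega(\cdot)}J^T(\Omega(\cdot)),\qquad J^T(\Omega(\cdot))=\frac1T\int_0^T\|y(t)-z\|^2_\omega\,dt .
$$
We denote by $J^T_V$ the infimum over the motions of speed at most $V$, and we set $J^T_\infty=J^T$.

\smallskip
\noindent\textbf{Long-time behavior.}
We call $\Omega$ a \emph{turnpike under the speed limit} $V\in(0,\infty]$ if there are horizons $T_k\to\infty$ and motions obeying this limit, with costs $J^{T_k}_V+o(1)$, whose states satisfy $T_k^{-1}\int_0^{T_k}y_k\,dt\to p_\Omega$ in $L^2(\omega)$. This asks less than the exponential, integral or measure turnpike property of the state. By Jensen's inequality and weak lower semicontinuity, any turnpike satisfies
\begin{equation}\label{jensen}
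J^s(\Omega)\leq\limsup_{T\to\infty}J^T_V .
\end{equation}

Our first three theorems assume that
\begin{equation}\label{pos}
f\geq0,\qquad f\not\equiv0,\qquad y_0\geq0 .
\end{equation}
The set of \emph{stationary membrane states} is
$$
\mathcal M=\{p\in H^1_0(\D)\mid p\geq0,\ f+\Delta p\text{ is a nonnegative measure on }\Gamma\}.
$$
It is convex, closed and bounded, and its elements are determined by their restrictions to $\omega$. Hence there is a unique $\bar p\in\mathcal M$ such that
$$
J^*:=\min_{p\in\mathcal M}\|p-z\|^2_\omega=\|\bar p-z\|_\omega^2 .
$$
In the same way, $\mathcal M_T$ is the set of nonnegative solutions of $\partial_ty-\Delta y=f-u$ in $\D$, $y(0)=y_0$, where $u$ is a nonnegative measure on $[0,T)\times\Gamma$ (see Section \ref{ssrel}). Without a speed limit, the optimal states do stabilize, and their limit is $\bar p$.

\begin{theorem}\label{th1}
Assume \eqref{pos}. There exist $C,\kappa>0$ such that the following holds for all $T\geq1$.
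\begin{itemize}
\item[(i)] The value $J^T$ does not depend on $N$, it is also the infimum over smooth motions, and $|J^T-J^*|\leq C/T$.
\item[(ii)] There is a unique $y^T\in\mathcal M_T$ such that the state $y$ of every motion satisfies
\begin{equation}\label{near}
\int_0^T\|y-y^T\|_\omega^2\,dt\leq T\big(J^T(\Omega(\cdot))-J^T\big).
\end{equation}
\item[(iii)] For almost every $t\in(0,T-1)$,
$$
\|y^T(t)-\bar p\|+\|y^T-\bar p\|_{L^2(t,t+1;H^1(\omega))}\leq C\big(e^{-\kappa t}+e^{-\kappa(T-t)}\big).
$$
\end{itemize}
\end{theorem}

We next decide when $\bar p$ comes from a shape. Let $\Pi z$ be the best nonnegative fit of the target, that is, the projection of $z$ in $H^1(\omega)$ onto
$$
\mathcal P=\{p\in H^1(\omega)\mid p\geq0,\ -\Delta p=f\text{ in }\omega\}.
$$

\begin{theorem}\label{th2}
Assume \eqref{pos}.
\begin{itemize}
\item[(i)] Let $z\in H^2(\omega)$, and let $\Omega$ be any open set with $\omega\subset\Omega\subset\D$. Then $J^s(\Omega)\geq J^*$, with equality if and only if one of the following holds:
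\begin{itemize}
\item[(a)] $p_\Omega=p_\D$, and $(z-p_\D,G(\cdot,x))_\omega\geq0$ for all $x\in\RR$;
\item[(b)] $p_\Omega=\Pi z$ in $\omega$.
\end{itemize}
\item[(ii)] For each $N$, the set of targets for which $J^*<J^s$ is open and dense in $H^1(\omega)$. It contains $p_\D+\varphi$ for every affine function $\varphi\not\equiv0$ with $\int_\omega\varphi=0$.
\item[(iii)] If $J^*<J^s$, some smooth periodic motion has $\lim_{T\to\infty}J^T(\Omega(\cdot))<J^s$. For all large enough $V\leq\infty$, no shape of $\ON$ is then a turnpike.
\end{itemize}
\end{theorem}

One may hope to restore the shape turnpike by a severe speed limit. Under additional assumptions, we show that no speed limit does so.

\begin{theorem}\label{th3}
Assume \eqref{pos} and $f=0$ in $\RR$. Suppose that $(P^s)$ has a minimizer $\Omega^s\supset\bar\omega$ whose state differs, in $\omega$, from both $p_\D$ and $\Pi z$. Then, for every $V>0$, some periodic motion of speed at most $V$ satisfies $\lim_{T\to\infty}J^T(\Omega(\cdot))<J^s$. Hence no shape of $\ON$ is a turnpike, whatever the speed limit.

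If $N=1$ and $\Omega_0\in\mathcal O^1_\omega$ satisfies $\bar\omega\subset\Omega_0\neq\D$, the assumption on $\Omega^s$ holds for all $z$ in an open dense subset of a neighborhood of $p_{\Omega_0}$ in $H^1(\omega)$.
\end{theorem}

Finally, when the source changes sign, there may be no stationary turnpike even among relaxed designs.

\begin{theorem}\label{th4}
For every $\gamma\in(0,1)$ there exist a sign-changing $f\in C_c^\infty(\RR)$, a target $z\in C^\infty(\bar\omega)$ and a smooth periodic motion such that, for every $y_0$,
$$
\lim_{T\to\infty}J^T(\Omega(\cdot))<\gamma\,\inf\big\{\|p_\Omega-z\|^2_{L^2(\omega)}\ \big|\ \Omega\text{ open},\ \omega\subset\Omega\subset\D\big\}.
$$
\end{theorem}

The infimum is unchanged if one adds all weak $H^1_0$ limits of the states $p_\Omega$, which are the states of the relaxed designs of \cite{BDM}.

Besides \cite{TZZ}, the convergence of time-independent optimal designs is known for two-phase conductors \cite{AMP} and for phase-field models in fluids \cite{HKS}. For time-dependent shapes, the closest work is \cite{LTZ}. There the shape is the support of a source in a fixed domain, so the dynamics are affine in the control, and an integral turnpike property is proved for the tracking cost. A bilinear problem is treated in \cite{MRB}. Exponential turnpike theorems are typically proved for linear-quadratic problems or near a steady state at which the constraints are inactive, while dissipativity gives weaker conclusions under constraints (see \cite{PZ,TZh} and the survey \cite{TZ}). Theorem \ref{th1} needs no smallness and no control cost, and both constraints $y\geq0$ and $u\geq0$ may be active.

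We use several known ideas. The convexity of the relaxed Dirichlet problem for nonnegative data is due to Chipot and Dal Maso \cite{CDM}, and its parabolic counterpart appears in mean field optimal stopping \cite{Be,BDT}. Exponential weights are used for linear-quadratic problems in \cite{GSS}. Improving a steady state by oscillations is the theme of periodic control \cite{Co}. The description of optimal shapes by slits in Section \ref{sec3} follows Schiffer's classical method \cite{Sc}.

Section \ref{pre} describes the states that motions can produce. The four theorems are proved in Sections \ref{sec1} to \ref{sec4}, and Section \ref{con} lists some remaining questions.

\section{Preliminaries}\label{pre}

\subsection{The heat equation in a moving domain}\label{ssmove}
Let $X$ be the Brownian motion with generator $\Delta$. We define the solution of \eqref{heat} by the Feynman--Kac formula
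\begin{equation}\label{FK}
y(t,x)=\mathbb E_x\Big[y_0(X_t)\Lambda_t+\int_0^tf(X_s)\Lambda_s\,ds\Big],
\end{equation}
where $\Lambda_s=1$ if $X_\sigma\in\Omega(t-\sigma)$ for all $\sigma\in[0,s]$, and $\Lambda_s=0$ otherwise. For fixed shapes and for smooth motions this is the usual solution. Given a bounded potential $m(t,x)\geq0$, let $y_m$ be the solution of
\begin{equation}\label{pot}
\partial_ty-\Delta y+my=f\ \text{ in }\D,\qquad y=0\ \text{ on }\partial\D,\qquad y(0)=y_0 .
\end{equation}
It is given by \eqref{FK} with $\Lambda_s=\mathbf 1_{\{X_{[0,s]}\subset\D\}}\exp(-\int_0^sm(t-\sigma,X_\sigma)\,d\sigma)$.

A $\tau$-periodic motion or potential has the \emph{periodic state} $\mathbb E_x\int_0^\infty f(X_s)\Lambda_s\,ds$. Its difference with \eqref{FK} decays exponentially in $L^2(\D)$. All periodic motions used below contain a fixed neighborhood $\omega'$ of $\bar\omega$. By interior estimates, $J^T(\Omega(\cdot))$ then converges to the mean cost of the periodic state over one period.

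We denote the mean over a period by $\langle\cdot\rangle$. If $v$ is $\tau$-periodic and caloric in $\mathbb R\times\omega'$, then for every integer $k\geq1$
\begin{equation}\label{filter}
\sup_t\|v(t)-\langle v\rangle\|_\omega\leq\tau^k\sup_t\|\partial_t^kv(t)\|_\omega\leq C_k\tau^k\sup_{\mathbb R\times\omega'}|v| .
\end{equation}

\begin{lemma}\label{sweep}
Let $f$ and $y_0$ have any sign. Let $m\geq0$ be continuous and vanish for $x$ outside a compact subset of $\RR$. Then $y_m$ is a limit in $L^2(0,T;H^1(\omega))$ of states of smooth motions. If $m$ is $\tau$-periodic, its periodic state is a limit in $L^2(0,\tau;H^1(\omega))$ of periodic states of smooth $\tau$-periodic motions.
\end{lemma}

\begin{proof}
Fix a smooth Jordan domain $\omega'$, with $\omega\Subset\omega'\Subset\D$, on which $m=0$. Let $t_j=(j-\frac12)h$, where $h$ divides $T$ (or $\tau$). We change the weight $\Lambda_s$ three times. Each change is arbitrarily small for the state in $L^2((0,T)\times\D)$, by dominated convergence.

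First, we replace the exponential by the product of the factors $\theta_j(X_{t-t_j})$ over $t_j\in(t-s,t)$, where $\theta_j=e^{-hm(t_j,\cdot)}$. This is a Riemann sum approximation, valid along every path as $h\to0$.

Second, we replace $\theta_j$ by $\mathbf 1_{O_j}$, where $O_j$ is a smooth Jordan domain with $\omega'\subset O_j\Subset\D$. Such indicator functions approximate $\theta_j$ in the weak-$*$ topology: take finitely many disjoint discs with the right local density, and join them to $\omega'$ by thin disjoint corridors. The tensor products also converge weak-$*$. Since the law of $(X_{t-t_j})_j$ is absolutely continuous, the expectations converge.

Third, $\bar\D\setminus O_j$ is diffeomorphic to a closed annulus. So there is a smooth motion that equals $O_j$ at time $t_j$, contains $O_j$ for $|t-t_j|<\delta$, and equals $\D$ at all other times. As $\delta\to0$, its weight converges to the previous one along every path, whenever $t$ and $t-s$ are not among the $t_j$.

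The difference between the state of this motion and $y_m$ is caloric in $\omega'$, and it vanishes there at $t=0$ (or is periodic). Caccioppoli's inequality gives the convergence in $H^1(\omega)$.
\end{proof}

\subsection{Relaxed states}\label{ssrel}
We assume \eqref{pos} until the end of Section \ref{sec3}. Set $Q_T=(0,T)\times\D$ and $\U=\D\setminus\Gamma$. Let $S(t)$ and $S_\U(t)$ be the Dirichlet heat semigroups of $\D$ and $\U$, let $\lambda$ be the first eigenvalue of $\D$, and let $y_\D$ be the state of the fixed shape $\D$.

Let $\mathcal T$ be the space of $\psi\in H^1(Q_T)$ that vanish on $\partial\D$ and at $t=T$. For $y\in L^2(0,T;H^1_0(\D))$ and $\psi\in\mathcal T$, define
$$
\mathcal L(y,g,h;\psi)=\iint_{Q_T}(g\psi+y\,\partial_t\psi-\nabla y\cdot\nabla\psi)+\int_\D h\,\psi(0).
$$
This equals $\langle u,\psi\rangle$ when $\partial_ty-\Delta y=g-u$ and $y(0)=h$. We abbreviate $\mathcal L(y;\psi)=\mathcal L(y,f,y_0;\psi)$, and define two closed convex subsets of $L^2(0,T;H^1_0(\D))$:
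\begin{align*}
\mathcal K_T&=\{y\geq0\mid\mathcal L(y;\psi)\geq0\text{ for all }\psi\in\mathcal T\text{ with }\psi\geq0\text{ in }\RR\},\\
\mathcal M_T&=\{y\geq0\mid\mathcal L(y;\psi)\geq0\text{ for all }\psi\in\mathcal T\text{ with }\psi\geq0\text{ on }\Gamma\}\subset\mathcal K_T .
\end{align*}

For $\rho\in H^2(\U)\cap H^1_0(\U)$, let $\mathcal N\rho$ be the sum of the two normal derivatives of $\rho$ pointing away from $\Gamma$. Thus $\rho\geq0$ implies $\mathcal N\rho\geq0$, and
\begin{equation}\label{flux}
\int_\D\nabla\rho\cdot\nabla v=-\int_\U v\,\Delta\rho-\int_\Gamma v\,\mathcal N\rho\qquad\forall v\in H^1_0(\D).
\end{equation}
Suppose that $\mathcal L(y,g,h;\cdot)$ vanishes on the test functions that are zero on $\Gamma$. If $\psi$ solves $-\partial_t\psi-\Delta\psi=\varphi\in L^2(Q_T)$ in $\U$, with Dirichlet conditions and $\psi(T)=0$, then \eqref{flux} gives
\begin{equation}\label{green}
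\iint_{Q_T}y\varphi=\iint_{Q_T}g\psi+\int_\D h\,\psi(0)+\int_0^T\!\!\int_\Gamma y\,\mathcal N\psi .
\end{equation}
Therefore an element of $\mathcal M_T$ is determined by its trace on $\Gamma$. Also, in the definition of $\mathcal M_T$ it is enough to require $y\geq0$ on $\Gamma$. The same holds for $\mathcal M$, by the maximum principle.

Let $\mathcal Y$ be the set of states $y_m$, where $m\geq0$ is bounded and vanishes for $x$ outside some compact subset of $\RR$.

\begin{proposition}\label{relax}
\begin{itemize}
\item[(i)] The state of every motion belongs to $\mathcal K_T$.
\item[(ii)] $\mathcal K_T$ is the closure of $\mathcal Y$ in $L^2(0,T;H^1_0(\D))$. Every $p\in\mathcal M$ is a limit in $H^1_0(\D)$ of steady states of time-independent potentials of the same kind.
\item[(iii)] Every $y\in\mathcal K_T$ coincides in $(0,T)\times\omega$ with an element of $\mathcal M_T$.
\end{itemize}
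\end{proposition}

\begin{proof}
(i) Take $m=k\mathbf 1_{\{\operatorname{dist}(x,\Omega(t)^c)<\eps\}}$, and let $k\to\infty$ and then $\eps\to0$. The weights converge along every path and the states $y_m$ are bounded in $L^2(0,T;H^1_0(\D))$, so they converge weakly to $y$. Since $\mathcal L(y_m;\psi)=\iint my_m\psi$, we get $\mathcal L(y;\psi)\geq0$ if $\psi\geq0$, and $\mathcal L(y;\psi)=0$ if $\psi$ has compact support in $[0,T]\times\omega$. By density the latter holds whenever $\psi=0$ in $\RR$. It remains to write $\psi=\psi^+-\psi^-$.

(ii) The set $\mathcal Y$ is bounded and contained in $\mathcal K_T$. It is convex, since a convex combination $\sum\alpha_iy_{m_i}$ is the state of $m=\sum\alpha_im_iy_{m_i}/\sum\alpha_iy_{m_i}$. Let $y\in\mathcal K_T$ and $|\varphi|\leq1$. Let $C_k$ be compact sets increasing to $\RR$, and solve with Dirichlet conditions in $\D$
$$
-\partial_t\psi_k-\Delta\psi_k+k\mathbf 1_{C_k}\psi_k^+=\varphi,\quad\psi_k(T)=0,\qquad-\Delta w_k+k\mathbf 1_{C_k}w_k=1 .
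$$
By comparison, $\psi_k\leq\theta_k:=\min(w_k,T-t)$. The energy estimate for $w_k$ shows that a subsequence of $\theta_k$ converges weakly in $\mathcal T$ to a function vanishing in $\RR$. Along it, $\mathcal L(y;\theta_k)\to0$. For $m_k=k\mathbf 1_{C_k}\mathbf 1_{\{\psi_k>0\}}$ we have $\iint\varphi y_{m_k}=\iint f\psi_k+\int y_0\psi_k(0)$. Hence
$$
\iint\varphi\,(y_{m_k}-y)=\mathcal L(y;\psi_k)-\iint k\mathbf 1_{C_k}\psi_k^+y\leq\mathcal L(y;\theta_k)\to0 .
$$
By the Hahn--Banach theorem, $y$ lies in the $L^1$ closure of $\mathcal Y$. As $\mathcal Y$ is bounded and convex, $y$ lies in its weak, hence strong, closure in $L^2(0,T;H^1_0(\D))$. Omitting $t$ and taking $\theta_k=w_k$ proves the stationary statement.

(iii) For $y_m\in\mathcal Y$, let $\rho\geq0$ solve $\partial_t\rho-\Delta\rho=my_m$ in $\U$ with zero initial and boundary values. Then $\rho=0$ in $\omega$, and $\mathcal L(y_m+\rho;\psi)=\int_0^T\!\int_\Gamma\psi\,\mathcal N\rho$. So $y_m+\rho\in\mathcal M_T$. The general case follows from (ii), because $\mathcal M_T$ is weakly compact.
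\end{proof}

By mollification, the potentials in (ii) may be taken continuous. It also follows from (ii) that every $y\in\mathcal K_T$ satisfies, for $s<t$ outside a null set,
\begin{equation}\label{sub}
0\leq y\leq y_\D,\qquad y(t)\leq S(t-s)y(s)+\int_0^{t-s}S(\sigma)f\,d\sigma .
\end{equation}

\section{Proof of Theorem \ref{th1}}\label{sec1}

By Lemma \ref{sweep} and Proposition \ref{relax}, the infimum of the cost over motions, or over smooth motions, is its minimum over $\mathcal M_T$. The minimizer $y^T\in\mathcal M_T$ is unique, and \eqref{near} is the usual inequality for a projection onto a convex set. Minimizing sequences show that \eqref{near} determines $y^T$. It remains to prove the estimates. All constants below are independent of $T$.

\smallskip
\noindent\textbf{Step 1.} \emph{The optimal membrane as a design.}
The measure $\bar u=f+\Delta\bar p$ belongs to $H^{-1}(\D)$. Using quasi-continuous representatives, set $\bar\mu=\bar u/\bar p$, with density $+\infty$ where $\bar p=0$. Consider the form
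$$
a(v,v)=\int_\D|\nabla v|^2+\int_\Gamma v^2\,d\bar\mu
$$
on the space $H_*$ of those $v\in H^1_0(\D)$ for which it is finite. It is closed, by Fatou's lemma, and $H_*\supset H^1_0(\U)$. Let $A\geq\lambda$ be the associated self-adjoint operator in $L^2(\D)$. Each $v\in H_*$ vanishes $\bar u$-a.e.\ on $\{\bar p=0\}$, so $\int\bar p\,v\,d\bar\mu=\langle\bar u,v\rangle$. Thus $A\bar p=f$.

\begin{lemma}\label{memb}
Let $g\in L^2(Q_T)$ and $h\in L^2(\D)$. Let $r$ solve $\partial_tr+Ar=g$, $r(0)=h$, and let $\rho$ solve the Dirichlet heat equation in $\U$ with the same data. If $\mathcal N\rho\geq0$, then $r\geq0$ on $\Gamma$, and $\mathcal L(r,g,h;\psi)\geq0$ whenever $\psi\geq0$ on $\Gamma$. The corresponding stationary statement also holds.
\end{lemma}

\begin{proof}
The function $d=r-\rho$ belongs to $C([0,T];L^2)\cap H^1_{\rm loc}((0,T];L^2)$, and $d(0)=0$. By \eqref{flux}, for almost every $t$,
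$$
\int_\D v\,\partial_td+a(d,v)=\int_\Gamma v\,\mathcal N\rho\qquad\forall v\in H_* .
$$
Taking $v=d^-$ gives $d\geq0$. Next take $v=\min(\psi,d/\eps)$, with $0\leq\psi\in H^1_0(\D)$. Then $a(d,v)\geq\int_{\{d>\eps\psi\}}\nabla d\cdot\nabla\psi$. Since $\partial_td$ and $\nabla d$ vanish a.e.\ on $\{d=0\}$, letting $\eps\to0$ gives $\int(\psi\,\partial_td+\nabla d\cdot\nabla\psi)\leq\int_\Gamma\psi\,\mathcal N\rho$. In other words,
$$
\int_\D(\psi\,\partial_tr+\nabla r\cdot\nabla\psi)\leq\int_\D g\psi .
$$
Equality holds for $\psi\in H^1_0(\U)$, so the inequality holds as soon as $\psi\geq0$ on $\Gamma$. We conclude by integrating in time. The stationary proof is the same.
\end{proof}

To check the assumption of the lemma, we use the two bounds
\begin{equation}\label{hopf}
\mathcal N\int_0^1S_\U(s)f\,ds\geq c_0>0,\qquad\mathcal N\int_0^\infty e^{\lambda s/2}S_\U(s)1\,ds\leq C_0 .
\end{equation}
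The first follows from Hopf's lemma in a component of $\U$ where $f\not\equiv0$. The second follows from elliptic regularity.

\smallskip
\noindent\textbf{Step 2.} \emph{The adjoint state.}
Let $\ell(v)=(\bar p-z,v)_\omega$, and define $q\in H_*$ by $a(q,v)=\ell(v)$ for all $v\in H_*$. Then $q$ is harmonic in $\RR$ and $\ell(A^{-1}g)=\int qg$. In particular $\ell(\bar p)=\int qf$. We claim that
\begin{equation}\label{mult}
q\leq0\ \text{ in }\RR,\qquad\ell(v)\geq\int_\D\nabla q\cdot\nabla v\quad\text{for all }0\leq v\in H^1_0(\D).
\end{equation}
Let $0\leq v\in H^1_0(\D)$ and $g\in L^\infty(\D)$ be such that $g+\Delta v$ is a nonnegative measure on $\Gamma$. By \eqref{hopf} and Lemma \ref{memb}, $\eps v+A^{-1}(f-\eps g)\in\mathcal M$ for small $\eps>0$. The optimality of $\bar p$ gives $\ell(v)\geq\int qg$. Choosing $g\geq0$ supported in $\RR$ and $v=\int_0^\infty S_\U(s)g\,ds$ proves the first claim. Choosing $0\leq v\in C_c^\infty(\D)$ and $g=-\Delta v$ proves the second, by density.

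Let $y\in\mathcal K_T$, and let $\phi(t)\geq0$ be Lipschitz. We use the test function $-q\,\phi(t)\min(1,(T-t)/\delta)$ and let $\delta\to0$. By \eqref{mult} and the bound $\|y(t)\|\leq C$,
\begin{equation}\label{diss}
\int_0^T\phi\,\ell(y)\,dt\geq\iint_{Q_T}q\,(\phi f+\phi'y)+\phi(0)\int_\D qy_0-C\phi(T).
\end{equation}
Since $\|y-z\|^2_\omega=J^*+2\ell(y-\bar p)+\|y-\bar p\|_\omega^2$, the choice $\phi=1$ gives $J^T\geq J^*-C/T$.

Conversely, let $v(t)=e^{-tA}(y_0-\bar p)$. Then $\bar p+v\in\mathcal M_T$ by Lemma \ref{memb}. Both $\int_0^T\|v\|_\omega^2\,dt$ and $\int_0^T\ell(v)\,dt=\int q\,(v(0)-v(T))$ are bounded. So $J^T\leq J^*+C/T$, and (i) is proved.

\smallskip
\noindent\textbf{Step 3.} \emph{A competitor.}
From now on $y=y^T$ and $v=y-\bar p$. Fix $t_0\in[1,T]$ and let $\phi(t)=e^{-\kappa|t-t_0|}$, with $0<\kappa\leq\lambda/2$. The constants do not depend on $t_0$ or $\kappa$. The idea is to let a fraction $\phi(t)$ of the heat be governed by the stationary membrane. Define
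$$
\tilde y=(1-\phi)y+r,\qquad\partial_tr+Ar=\phi f+\phi'y,\qquad r(0)=\phi(0)y_0 .
$$
Let $\rho$ be associated with $r$ as in Lemma \ref{memb}. For $t\leq t_0$ we have $\phi'\geq0$, so $\rho(t)\geq0$. For $t\geq t_0$, we use that $y\leq y_\D\leq M$ after time $1$, and obtain
$$
\rho(t)\geq\phi(t)\Big(e^{-\kappa}\int_0^1S_\U(s)f\,ds-\kappa M\int_0^\infty e^{\kappa s}S_\U(s)1\,ds\Big).
$$
By \eqref{hopf}, $\mathcal N\rho\geq0$ if $\kappa$ is small. Moreover,
$$
\mathcal L(\tilde y;\psi)=\mathcal L(y;(1-\phi)\psi)+\mathcal L(r,\phi f+\phi'y,\phi(0)y_0;\psi).
$$
Hence $\tilde y\in\mathcal M_T$, by Lemma \ref{memb}.

Set $w=r-\phi\bar p$, so that $\tilde y-y=r-\phi y=w-\phi v$. The optimality of $y$ gives $\int_0^T(y-z,\tilde y-y)_\omega\,dt\geq0$, that is,
$$
\int_0^T\phi\|v\|^2_\omega\,dt\leq\int_0^T(v,w)_\omega\,dt+\int_0^T\ell(r-\phi y)\,dt .
$$
Integrating the equation of $r$ in time, we find
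$$
\int_0^T\ell(r)\,dt=\iint_{Q_T}q\,(\phi f+\phi'y)+\int_\D q\,(\phi(0)y_0-r(T)).
$$
Also $\|r(T)\|\leq C\phi(T)$, because $A\geq\lambda\geq2\kappa$. With \eqref{diss} and Young's inequality, this yields
\begin{equation}\label{e1}
\int_0^T\phi\|v\|^2_\omega\,dt\leq\int_0^T\phi^{-1}\|w\|_\omega^2\,dt+C\phi(T).
\end{equation}

\smallskip
\noindent\textbf{Step 4.} \emph{Weighted estimates.}
We have $\partial_tw+Aw=\phi'v$ and $w(0)=\phi(0)(y_0-\bar p)$. Since $|\phi'|\leq\kappa\phi$, the energy estimate for $\phi^{-1/2}w$ gives
\begin{equation}\label{e2}
\int_0^T\phi^{-1}\|w\|_\omega^2\,dt\leq C\phi(0)+C\kappa^2\int_0^T\phi\|v\|^2\,dt .
\end{equation}
Next apply \eqref{green} to $v$, with $g=0$, $h=y_0-\bar p$ and $\varphi=\phi v$. The energy estimate and $L^2$ maximal regularity for $\phi^{-1/2}\psi$ give
$$
\phi(0)^{-1}\|\psi(0)\|^2+\int_0^T\phi^{-1}\|\mathcal N\psi\|^2_{L^2(\Gamma)}\,dt\leq C\int_0^T\phi\|v\|^2\,dt .
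$$
By the Cauchy--Schwarz and trace inequalities,
\begin{equation}\label{e3}
\int_0^T\phi\|v\|^2\,dt\leq C\phi(0)+C\int_0^T\phi\|v\|_\omega^2\,dt .
\end{equation}
For $\kappa$ small, \eqref{e1}, \eqref{e2} and \eqref{e3} imply
\begin{equation}\label{e4}
\int_0^Te^{-\kappa|t-t_0|}\big(\|v\|^2+\|v\|^2_\omega\big)\,dt\leq C\big(e^{-\kappa t_0}+e^{-\kappa(T-t_0)}\big).
\end{equation}

\smallskip
\noindent\textbf{Step 5.} \emph{Pointwise estimate.}
As $\|v(t)\|$ is bounded, we may assume $1<t<T-1$. Let $E=\|v\|_{L^2((t-1,t+1)\times\D)}$ and $0<h\leq1$. By \eqref{sub}, and because $\bar p\in H^1_0(\D)$, for almost all $s<s'<s+h$ we have
$$
v(s')\leq S(s'-s)v(s)+b(s'-s),\qquad\|b(s'-s)\|\leq C\sqrt h .
$$
First take $s'=t$ and average over $s$. Then take $s=t$, multiply by the first eigenfunction $e_1>0$ of $\D$, and average over $s'$. Together, the two inequalities give
$$
\|v^+(t)\|+\int_\D e_1v^-(t)\leq C\big(E/\sqrt h+\sqrt h\big).
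$$
With $h=\min(E,1)$, the right-hand side is at most $C\sqrt E$. Now $v^-\leq\bar p\leq C$ and $e_1\geq c\operatorname{dist}(\cdot,\partial\D)$. Splitting $\D$ at distance $\delta$ from its boundary gives $\|v^-(t)\|^2\leq C(\delta+\sqrt E/\delta)$. Thus $\|v(t)\|\leq CE^{1/8}$. With \eqref{e4}, this proves (iii) for a smaller $\kappa$. \qed

\section{Proof of Theorem \ref{th2}}\label{sec2}

We keep the notation $\bar u$, $\ell$ and $q$. Let $p=\bar p$, or let $p=p_\Omega$ for an open set $\Omega$ with $\omega\subset\Omega\subset\D$. In both cases $u=f+\Delta p$ is a nonnegative measure that vanishes in $\omega$. Since $q^+\in H^1_0(\omega)$, \eqref{mult} gives
\begin{equation}\label{compl}
\ell(p-\bar p)\geq-\langle u,q\rangle=\langle u,q^-\rangle\geq0 .
\end{equation}
Hence $J^s(\Omega)\geq J^*+\|p_\Omega-\bar p\|^2_\omega$, and $\langle\bar u,q\rangle=0$.

\smallskip
\noindent\textbf{Step 1.} \emph{If $z\in H^2(\omega)$, then $\bar u\in L^4(\Gamma)$ and $\bar p\in C^{0,3/4}(\bar\D)$.}
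Write $q=q_0-Q$, with $q_0\in H^1_0(\U)$ and $Q$ harmonic in $\U$. Then $Q\geq0$, and $Q=0$ $\bar u$-a.e. Moreover $q_0=0$ in $\RR$, and $q_0\in H^2(\omega)$ because $-\Delta q_0=f+\Delta z+\bar p-z$ in $\omega$. Let $n$ be the outer normal to $\omega$. With derivatives taken from inside $\omega$,
$$
\ell(v)-\int_\D\nabla q_0\cdot\nabla v=\langle\partial_n(\bar p-z-q_0),v\rangle_\Gamma\qquad\forall v\in H^1_0(\D).
$$
We have $\bar p=p_\D-\int_\Gamma G(\cdot,x')\,d\bar u(x')$. The jump relation for single layer potentials, valid in $H^{-1/2}(\Gamma)$ (see \cite{McL}), reads
$$
\partial_n\bar p=\partial_np_\D-\tfrac12\bar u-\int_\Gamma\partial_nG(\cdot,x')\,d\bar u(x').
$$
The last kernel is bounded on $\Gamma\times\Gamma$, since $\Gamma$ is a smooth plane curve. As $H^{1/2}(\Gamma)\subset L^4(\Gamma)$, the second inequality in \eqref{mult} becomes
$$
\tfrac12\langle\bar u,v\rangle\leq\int_\Gamma gv+\int_\D\nabla Q\cdot\nabla v\qquad\text{for all }0\leq v\in H^1_0(\D),
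$$
with a fixed $g\in L^4(\Gamma)$. As in the proof of Kato's inequality, take $v=\varphi\,(1-Q/\eps)^+$ with $0\leq\varphi\in C_c^\infty(\D)$. Then $\langle\bar u,v\rangle=\langle\bar u,\varphi\rangle$. The last integral is at most $\int_{\{0<Q<\eps\}}|\nabla Q||\nabla\varphi|$, which tends to zero with $\eps$. Therefore $0\leq\bar u\leq2|g|$. By H\"older's inequality, the single layer potential of an $L^4$ density is of class $C^{0,3/4}$. So is $p_\D\in H^2(\D)$.

\smallskip
\noindent\textbf{Step 2.} \emph{Proof of} (i).
Suppose that $J^s(\Omega)=J^*$. Then $p_\Omega=\bar p$ in $\omega$, and $\langle u,q^-\rangle=0$ by \eqref{compl}. Since $\RR$ is connected, either $q\equiv0$ or $q<0$ in $\RR$.

In the first case $q\in H^1_0(\omega)$. Extend any $p\in\mathcal P$ to a nonnegative element of $H^1_0(\D)$. Then \eqref{mult} gives $\ell(p)\geq\int qf=\ell(\bar p)$. Thus $\bar p=\Pi z$ in $\omega$, and (b) holds.

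In the second case $u$ vanishes in $\RR$. So $p_\Omega\in\mathcal M$, and $p_\Omega=\bar p$ in $\D$. It follows that $\langle\bar u,\bar p\rangle=\int f\bar p-\int|\nabla\bar p|^2=0$. The continuous function $\bar p$ therefore vanishes on the support $\Sigma\subset\Gamma$ of $\bar u$.

If $\Sigma=\Gamma$, then $\bar u=\mathcal N\bar p\geq c_0$ by \eqref{hopf}. Then $q=0$ on $\Gamma$, hence in $\RR$, which is excluded.

If $\emptyset\neq\Sigma\neq\Gamma$, then $\bar p$ is superharmonic and positive in the connected set $\D\setminus\Sigma$. Let $x_0$ be an endpoint of a component of $\Gamma\setminus\Sigma$. There is a small closed sector with vertex $x_0$ and opening $3\pi/2$ that meets $\Sigma$ only at $x_0$. By comparison, $\bar p\geq c|x-x_0|^{2/3}$ on its bisector. Since $\bar p(x_0)=0$, this contradicts Step 1.

Hence $\Sigma=\emptyset$, so that $\bar p=p_\D$ and $A=-\Delta$. Define $k\in H^1_0(\D)$ by
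\begin{equation}\label{defk}
\int_\D\nabla k\cdot\nabla v=(z-p_\D,v)_\omega\qquad\forall v\in H^1_0(\D).
\end{equation}
Then $k(x)=(z-p_\D,G(\cdot,x))_\omega$ for $x\in\RR$. Here $k=-q$, and (a) holds.

Conversely, (a) gives $(z-p_\D,p-p_\D)_\omega=-\langle f+\Delta p,k\rangle\leq0$ for all $p\in\mathcal M$, so $\bar p=p_\D$. If (b) holds, then $J^s(\Omega)\leq J^*$, because $\bar p|_\omega\in\mathcal P$.

\smallskip
\noindent\textbf{Step 3.} \emph{Proof of} (ii) \emph{and} (iii).
The values $J^*$ and $J^s$ depend continuously on $z$, so the set $\{J^*<J^s\}$ is open. Let $Z_a$ be the set of targets that satisfy the inequality in (a). Let $Z_b$ be the set of targets for which $\Pi z$ belongs to the compact set $\{p_\Omega|_\omega\mid\Omega\in\ON\}$. Both are closed in $H^1(\omega)$. By (i) and the density of $H^2(\omega)$, it suffices to show that they have empty interior.

Let $x_j\in\RR$ tend to a point of $\Gamma$, and set $\varphi_j=G(\cdot,x_j)/\|G(\cdot,x_j)\|_\omega$. The denominators tend to infinity, so $\varphi_j\rightharpoonup0$ in $H^1(\omega)$. Fix $z$ and $\eps>0$. Then $z-\eps\varphi_j\notin Z_a$ for large $j$. Next let $p_j=\Pi(z+\eps\varphi_j)$. Since $p_j+\varphi_j\in\mathcal P$, we have $(p_j,\varphi_j)_\omega\geq(z+\eps\varphi_j,\varphi_j)_\omega\to\eps$. So the $p_j$ do not stay in a compact set, and $z+\eps\varphi_j\notin Z_b$ for some $j$.

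Now let $z=p_\D+\varphi$, with $\varphi$ as in (ii). Suppose that (a) holds. Testing \eqref{defk} with the capacitary potential of $\omega$ shows that a positive weighted mean of $k\geq0$ on $\Gamma$ equals $\int_\omega\varphi=0$. Hence $k\in H^1_0(\omega)$, and testing with an extension of $\varphi$ gives $\varphi=0$, a contradiction. Suppose that (b) holds. Then $\Pi z\leq p_\D$, while $\Pi z+1\in\mathcal P$ gives $\int_\omega\Pi z\geq\int_\omega z=\int_\omega p_\D$. So $\Pi z=p_\D$. This is impossible, because $p_\D+\eps\varphi\in\mathcal P$ is closer to $z$ for small $\eps>0$.

Finally, by Proposition \ref{relax}(ii) and Lemma \ref{sweep}, there are smooth periodic motions whose long-time cost is arbitrarily close to $J^*$. They have finite speed, so (iii) follows from \eqref{jensen}. \qed

\section{Proof of Theorem \ref{th3}}\label{sec3}

We identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega$ be the component of $\Omega^s$ that contains $\omega$, to which we add the one-point components of its complement. This affects neither admissibility nor the state in $\omega$. All components of $K=\Omega^c$ are now nondegenerate continua, so $\Omega$ is regular for the Dirichlet problem. By assumption $K\cap\D\neq\emptyset$. In this section $p=p_\Omega$, $\ell(v)=(p-z,v)_\omega$, and $q\in H^1_0(\Omega)$ is defined by $\int\nabla q\cdot\nabla v=\ell(v)$ for all $v\in H^1_0(\Omega)$.

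We first find a crack tip in $K$. We then move it within a disc of radius $r$, with a period of order $\sqrt r$. The speed tends to zero with $r$, and yet $\omega$ sees essentially only the time average of the state.

\smallskip
\noindent\textbf{Step 1.} \emph{Existence of a crack tip.}
Let $\xi\in C_c^\infty(\RR;\mathbb C)$. For small $s$, the set $(\mathrm{Id}+s\xi)(\Omega)$ is admissible. Pulling back its state to $\Omega$ and differentiating the cost at $s=0$, we obtain
$$
0=\int_\RR\big(D\xi+D\xi^{\top}-(\operatorname{div}\xi)\,\mathrm{Id}\big)\nabla p\cdot\nabla q=8\re\int_\RR\bar\partial\xi\ \partial p\,\partial q .
$$
By Weyl's lemma, $\Phi=\partial p\,\partial q$ agrees a.e.\ with a holomorphic function in $\RR$.

Suppose that $\Phi\equiv0$. In the connected set $\Omega\setminus\bar\omega$, the functions $p$ and $q$ are harmonic and $p$ is not constant. So $q$ is constant there, hence zero. Then $\ell$ vanishes on the functions harmonic in $\omega$, and $p=\Pi z$ in $\omega$, which is excluded. Thus $\Phi\not\equiv0$. Since $\Phi=0$ a.e.\ on $K$, the set $K$ has measure zero, and $\Omega$ is dense in $\D$.

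By Koebe's theorem, there is a conformal map $F:\Omega^*\to\Omega$, where $\Omega^*$ is a bounded domain whose boundary consists of finitely many disjoint circles. By reflection of $p\circ F$ and $q\circ F$, the function
$$
\Psi=(\Phi\circ F)\,F'^2=\partial(p\circ F)\,\partial(q\circ F)
$$
extends holomorphically across $\partial\Omega^*$, and $\Psi(w)\,dw^2$ is real along $\partial\Omega^*$.

Let $x_0\in K\cap\D$, and let $w_0\in\partial\Omega^*$ be the limit of a sequence whose images tend to $x_0$. Near $w_0$, the map $F$ is Lipschitz for the metric $|\Phi|^{1/2}|dx|$, which induces the usual topology of $\RR$. So $F(w)\to x_0$ as $w\to w_0$. There are conformal coordinates $\zeta$ at $x_0$ and $\eta$ at $w_0$ in which $\Phi\,dx^2=\zeta^a\,d\zeta^2$ and $\Psi\,dw^2=\eta^b\,d\eta^2$, where $a,b\geq0$ are the orders of vanishing (see \cite[\S6]{St}). Since $\eta^b\,d\eta^2$ is real along $\partial\Omega^*$, the domain $\Omega^*$ is locally a half-disc in the coordinate $\eta$. Integrating $\zeta^{a/2}d\zeta=\pm\eta^{b/2}d\eta$ gives
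$$
\zeta\circ F=c\,\eta^{(b+2)/(a+2)} .
$$
The image of the half-disc is thus a sector of opening at least $2\pi/(a+2)$.

Different points $w_0$ give disjoint sectors, so there are finitely many of them. By compactness they cover $\Omega$ near $x_0$. As $\Omega$ is dense, near $x_0$ the set $K$ is a finite nonempty union of rays in the coordinate $\zeta$. Hence $K\cap\D$ is a locally finite graph in $\D$. If it had no vertex of degree one, it would contain a Jordan curve, or a simple path whose two ends leave every compact subset of $\D$. Either one would disconnect $\D$, and hence its dense subset $\Omega$. So there is a vertex $x_0$ of degree one.

\smallskip
\noindent\textbf{Step 2.} \emph{Multipole coefficients at the tip.}
After a rotation and a dilation, $\zeta$ maps a neighborhood of $x_0$, relatively compact in $\RR$, onto $\{|\zeta|<4\}$, and $K$ corresponds to $[0,4)$. Write $B_r=\{|\zeta|<r\}$ and $\zeta=w^2$ with $\im w>0$. By reflection and Hopf's lemma,
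$$
p=\beta\im w+O(|w|^2),\qquad q=\sum_{j\geq n}b_j\im w^j,
$$
with $\beta>0$, $n\geq1$ and $b_n\neq0$.

Let $r$ be small. A bounded harmonic function $v$ in $B_{4r}\setminus(\bar B_r\cup K)$ that vanishes on $K$ has an expansion $v=\sum_{j\neq0}c_j(v)\im w^{-j}$. Comparing its sine coefficients at $|w|=\sqrt r$ and $|w|=2\sqrt r$ gives
\begin{equation}\label{coef}
|c_j(v)|\leq4r^{j/2}\sup|v|\qquad\forall j\geq1 .
\end{equation}
Suppose moreover that $v$ is bounded and harmonic in $\Omega\setminus\bar B_r$, and tends to zero on $\partial\Omega\setminus\bar B_r$. Green's formula in $\Omega\setminus\bar B_1$ gives
\begin{equation}\label{multipole}
\ell(v)=-\pi\sum_{j\geq n}j\,b_j\,c_j(v),\qquad\|v\|_\omega\leq C\sum_{j\geq1}|c_j(v)| .
\end{equation}
To get the inequality, apply the identity to all linear forms of norm one on $H^1(\omega)$, whose coefficients $b_j$ are uniformly $O((2/3)^j)$.

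\smallskip
\noindent\textbf{Step 3.} \emph{Modifications of the tip.}
We use two families of model sets $L$ in the $\zeta$-plane, a retracted crack and a crack with a branch:
\begin{align*}
L&=[s,\infty),& P_L&=\im\sqrt{w^2-s},\\
L&=[0,\infty)\cup\{(a+i\sigma)^2\mid0\leq\sigma\leq h\},& P_L&=\im\sqrt{(w-a)^2+h^2}.
\end{align*}
Here $0<s<1$, $a\in\mathbb R$, $h>0$ and $a^2+h^2<1$. The function $P_L\geq0$ is harmonic off $L$ and vanishes on $L$. The difference $P_L-\im w$ is bounded, and equals $\sum_{j\geq1}M_j(L)\im w^{-j}$ for $|w|>1$.

In the first family, $M_j<0$ for odd $j$. In the second, $M_j=\frac12h^2a^{j-1}+O(h^4)$. So each $M_j$ takes both signs. Also $M_j(sL)=s^{(j+1)/2}M_j(L)$ for $0<s<1$.

It follows that $0$ is interior to the convex hull of the vectors $M(L)=(M_j(L))_{j\leq n}$. Indeed, otherwise some $e\in\mathbb R^n\setminus\{0\}$ satisfies $e\cdot M(L)\geq0$ for all $L$. Let $e_j$ be its first nonzero entry. Replacing $L$ by $sL$ and letting $s\to0$ gives $e_jM_j(L)\geq0$ for all $L$, which is false. Hence there are $\eps>0$, model sets $L_1,\dots,L_k$ and affine functions $\alpha_i$ on $\mathbb R^n$ such that
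\begin{equation}\label{bary}
\alpha_i(\xi)\geq0,\qquad\sum_i\alpha_i(\xi)=1,\qquad\sum_i\alpha_i(\xi)M(L_i)=\xi\qquad\text{for }|\xi|\leq2\eps .
\end{equation}

Let $\Omega_i\in\ON$ be obtained by replacing $K\cap B_r$ with $rL_i\cap B_r$, and let $p_i=p_{\Omega_i}$. Both $p$ and $p_i$ lie between $p_-=p_{\Omega\setminus\bar B_r}$ and $p_+=p_{\Omega\cup B_r}$. We recall Beurling's estimate (see \cite{La}): if a continuum joins the two boundary circles of an annulus of radii $r<R$, Brownian motion crosses the annulus without hitting it with probability at most $C\sqrt{r/R}$. It gives $p_+\leq C\sqrt r$ in $\bar B_r$. Applied again, it gives $p_+-p_-\leq Cr|x-x_0|^{-1/2}$. Therefore
\begin{equation}\label{beur}
\|p_+-p_-\|_{L^\infty}\leq C\sqrt r,\qquad\|p_+-p_-\|\leq Cr .
\end{equation}
The function $p_i-\beta\sqrt r\,P_{L_i}(\zeta/r)$ is harmonic in $B_1\setminus rL_i$, vanishes on $rL_i$, and is $O(\sqrt r)$ in $B_{\sqrt r}$. By Beurling's estimate, it is $O(r^{3/4})$ in $B_{4r}$. Since $c_j(p)=0$ for $j\geq1$, \eqref{coef} yields
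\begin{equation}\label{blow}
c_j(p_i-p)=\beta r^{(j+1)/2}\big(M_j(L_i)+O(r^{1/4})\big),\qquad1\leq j\leq n .
\end{equation}

\smallskip
\noindent\textbf{Step 4.} \emph{The slow motion.}
Given $|\xi|\leq2\eps$, we do the following for $i=1,\dots,k$ in turn, and repeat the cycle periodically. We pass from $\Omega$ to $\Omega_i$ in time $r^{3/4}$, by retracting the crack or growing the branch. We stay at $\Omega_i$ for a time $\alpha_i(\xi)\sqrt r$. We then return to $\Omega$ in time $r^{3/4}$. This motion takes values in $\ON$, its period is $\tau=\sqrt r+2kr^{3/4}$, and its speed is $O(r^{1/4})$.

Its periodic state $y$ satisfies $p_-\leq y\leq p_+$. During the stay at $\Omega_i$, starting at a time $t_i$, the function $y-p_i$ solves the homogeneous Dirichlet heat equation in $\Omega_i$. By \eqref{beur} and the $L^2$--$L^\infty$ estimate, $\|y(t)-p_i\|_{L^\infty}\leq Cr(t-t_i)^{-1/2}$. The transitions occupy a fraction $O(r^{1/4})$ of the period. Hence $v=\langle y\rangle-p$ satisfies
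$$
\|v\|_{L^\infty}\leq C\sqrt r,\qquad\Big\|v-\sum_i\alpha_i(\xi)(p_i-p)\Big\|_{L^\infty}\leq Cr^{3/4}.
$$
The function $v$ is harmonic in $\Omega\setminus\bar B_r$ and tends to zero on $\partial\Omega\setminus\bar B_r$. By \eqref{coef}, \eqref{bary} and \eqref{blow}, we have $|c_j(v)|\leq Cr^{(j+1)/2}$ for all $j\geq1$, and uniformly in $\xi$
$$
H(\xi):=\big(\beta^{-1}r^{-(j+1)/2}c_j(v)\big)_{1\leq j\leq n}=\xi+O(r^{1/4}).
$$

The map $H$ is continuous. Indeed, $\xi$ enters only through the durations of the stays. The period map is therefore a uniform contraction of $L^2(\D)$ that depends strongly continuously on $\xi$, and $v$ depends continuously on $\xi$ in $L^2(\D)$. By Brouwer's theorem, for small $r$ we can choose $\xi$ so that $H(\xi)=(0,\dots,0,\eps\operatorname{sign}b_n)$. Then \eqref{multipole} gives
$$
\ell(v)=-\pi n|b_n|\beta\eps\,r^{(n+1)/2}+O(r^{(n+2)/2}),\qquad\|v\|^2_\omega=O(r^{n+1}).
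$$
The long-time cost of the motion equals
$$
J^s+2\ell(v)+\|v\|_\omega^2+\big\langle\|y-\langle y\rangle\|^2_\omega\big\rangle .
$$
By \eqref{filter} applied to $y-p$, the last term is $O(r^{n+1})$. So, for $r$ small enough, the cost is less than $J^s$ and the speed is less than $V$. With \eqref{jensen}, this proves the first part of the theorem.

\smallskip
\noindent\textbf{Step 5.} \emph{Targets close to $p_{\Omega_0}$.}
Let $N=1$, let $z_j\to p_{\Omega_0}$ in $H^1(\omega)$, and let $\Omega_j$ be corresponding minimizers. By \v{S}ver\'ak's theorem, any limit point $\Omega_\infty$ satisfies $p_{\Omega_\infty}=p_{\Omega_0}$ in $\omega$. As $\Omega_\infty^c$ is a continuum, $p_{\Omega_\infty}$ is continuous and vanishes on it. Since $p_{\Omega_0}>0$ on $\bar\omega$, we get $\bar\omega\subset\Omega_\infty$. Also $p_{\Omega_0}\neq p_\D$ in $\omega$. Hence, for $z$ near $p_{\Omega_0}$, every minimizer contains $\bar\omega$ and has a state different from $p_\D$ in $\omega$. It remains to remove the closed nowhere dense set $Z_b$ of Section \ref{sec2}. \qed

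\section{Proof of Theorem \ref{th4}}\label{sec4}

The source consists of a hot spot and a cold spot, very close to each other. A fixed shape can deliver essentially only one of the two signs to $\omega$. A moving shape can release them in turn and send them in different directions. Fix $x_0\in\RR$. We denote by $\chi_{a,\rho}=\rho^{-2}\chi((\cdot-a)/\rho)$ a smooth radial probability density supported in the disc of center $a$ and radius $\rho$.

\smallskip
\noindent\textbf{Step 1.} \emph{Rectifying an alternating point source.}
Choose $x_1\in\omega$ and a unit vector $e$ such that $Z=e\cdot\nabla_{x'}G(\cdot,x')|_{x'=x_0}$ vanishes at $x_1$. The function $Z$ is harmonic in $\D\setminus\{x_0\}$ and is not identically zero, so it changes sign in $\omega$.

For large $\nu$, let $W$ solve $i\nu W-\Delta W=\delta_{x_0}$ in $\D$ with Dirichlet conditions, and set $y^0=\re(e^{i\nu t}W)$. The difference between $W$ and the fundamental solution $\frac1{2\pi}K_0(\sqrt{i\nu}\,|x-x_0|)$ has subharmonic modulus, so it is bounded uniformly in $\nu$. Hence, for $|x-x_0|\leq3/\nu$, the function $\im W$ is bounded, and $\re W\to+\infty$ uniformly as $\nu\to\infty$. In this disc we therefore have $\pm y^0\geq2$ whenever $\pm\cos\nu t\geq\frac12$.

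Let $\theta\geq0$ be smooth and $2\pi$-periodic, with mean one and support in $\{\cos>\frac12\}$. Set $a_\pm=x_0\pm2e/\nu$ and
$$
u=\nu^{-3}\big(\theta(\nu t)\chi_{a_-,1/\nu}-\theta(\nu t+\pi)\chi_{a_+,1/\nu}\big).
$$
Let $y^1$ be the periodic solution of the Dirichlet heat equation in $\D$ with source $\cos(\nu t)\delta_{x_0}-u$. Since $|u|\leq C/\nu$, we have $|y^1-y^0|\leq C/\nu$. So $uy^1\geq|u|$ for large $\nu$. We take as target
$$
z=\langle y^1\rangle=\nu^{-3}\big(G(\cdot,a_+)-G(\cdot,a_-)\big)=4\nu^{-4}(Z+o(1))\quad\text{in }\omega .
$$
By \eqref{filter}, $\sup_t\|y^1(t)-z\|_\omega=O(\nu^{-5})$. We fix $\nu$ so large that
\begin{equation}\label{gap}
\sup_t\|y^1(t)-z\|^2_\omega<\gamma d^2,\qquad d:=\min\big(\|z^+\|_{L^2(\omega)},\|z^-\|_{L^2(\omega)}\big).
\end{equation}

\smallskip
\noindent\textbf{Step 2.} \emph{Producing the alternating source from a steady one.}
Let $|b-x_0|=\eps/2$ and $\rho<\eps/8$, and set
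$$
f=3\chi_{x_0,\rho}-2\chi_{b,\rho},\qquad g=(2+\cos\nu t)\chi_{x_0,\rho}-2\chi_{b,\rho}.
$$
Let $y$ be the periodic solution with source $g-u$. As $\eps\to0$, it converges to $y^1$ in $C^1$ on compact sets away from $x_0$, uniformly in $\rho$. For small $\eps$, therefore, $uy\geq|u|/2$, and \eqref{gap} holds with $y$ in place of $y^1$.

The Green functions of $i\nu-\Delta$ and $-\Delta$ differ by a bounded function. For fixed $\eps$, it follows that $y\geq\frac1{2\pi}\log\frac1\rho-C_\eps\geq1$ on the support of $\chi_{x_0,\rho}$, if $\rho$ is small. Define $m=(f-g+u)/y$ on the support of the numerator, and $m=0$ elsewhere. This potential is smooth, periodic, nonnegative and supported in a compact subset of $\RR$, and $\partial_ty-\Delta y+my=f$. Lemma \ref{sweep} gives a smooth periodic motion whose long-time cost is less than $\gamma d^2$.

\smallskip
\noindent\textbf{Step 3.} \emph{Fixed shapes.}
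We show that $\|p_\Omega-z\|_{L^2(\omega)}\geq d$ for every open set $\Omega$ with $\omega\subset\Omega\subset\D$, if $\eps$ is small, whatever $\rho$. This is clear if $p=p_\Omega$ has constant sign in $\omega$, so suppose that it changes sign there. Let $B_r$ now be the disc of center $x_0$ and radius $r$, and fix $r_0$ with $B_{2r_0}\Subset\RR$.

For almost every $r\in(\eps,2r_0)$, the function $p$ takes both signs on $\partial B_r$. Otherwise one of the functions $p^\pm\mathbf 1_{\D\setminus B_r}$ belongs to $H^1_0(\Omega)$, and using it as a test function shows that it is zero. Consequently $\int_{\partial B_r}p^2\leq Cr^2\int_{\partial B_r}|\nabla p|^2$. Let $E(r)=\int_{\D\setminus B_r}|\nabla p|^2$. For $\eps\leq r\leq r_0$, Caccioppoli's inequality gives
$$
E(2r)\leq\frac C{r^2}\int_{B_{2r}\setminus B_r}p^2\leq C'\big(E(r)-E(2r)\big).
$$
Since $|p|\leq\int G(\cdot,x')|f(x')|\,dx'\leq C|\log\eps|$ outside $B_{2\eps}$, the first inequality gives $E(4\eps)\leq C|\log\eps|^2$. Iterating, we get $E(r_0)\leq C\eps^\alpha|\log\eps|^2$ for some $\alpha>0$. By Poincar\'e's inequality, $\|p\|_{L^2(\omega)}\to0$ as $\eps\to0$, uniformly in $\Omega$ and $\rho$. As $\|z\|_{L^2(\omega)}\geq\sqrt2\,d$, the claim follows. \qed

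\section{Conclusions and further comments}\label{con}

In the smooth geometry considered here, and for nonnegative data, the convergence theorem of \cite{TZZ} does not extend to moving shapes. Without a speed limit, the stationary problem that governs long horizons is the convex problem on $\mathcal M$, and its value is generically smaller than that of $(P^s)$.

\smallskip
\noindent\textbf{Penalized motions.}
Suppose that $J^*<J^s$, and add to the cost the time average of a nonnegative penalty on the velocity, the perimeter or the curvature. A penalty that is bounded along smooth periodic motions cannot make a shape of $\ON$ a turnpike if its weight is small, because the motion of Theorem \ref{th2}(iii) still costs less than $J^s$.

\smallskip
\noindent\textbf{Slow motions.}
Theorem \ref{th3} does not cover sources acting in $\RR$, nor stationary optimal shapes whose boundary touches $\Gamma$. In these cases we have proved the failure of the shape turnpike only for large speed limits. We also do not know whether the best long-time regime under a finite speed limit is periodic.

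\smallskip
\noindent\textbf{Sign-changing sources.}
Theorem \ref{th4} provides particular sources. It would be interesting to characterize those $f$ for which a relaxed stationary design is optimal in large time for every target.

\end{document}
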